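# Coverage as a tail integral: a short proof of the theorem behind the b-value

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unbiased but noisy estimator can be combined with a precise but possibly biased one by soft-thresholding their difference. How wide must a confidence interval around the combination be, given only a bound on the bias? The main theorem of Lin, Bickel and Ding (2026) states that coverage is symmetric in the bias and decreasing in its magnitude, so calibration at the bound suffices. We give a short, self-contained proof. The estimation error is normal noise plus the median of three numbers, only one of which involves the bias. The fundamental theorem of calculus then expresses coverage as a constant plus the integral of a positive function from the absolute bias to infinity. Symmetry and monotonicity can be read off the lower limit of this integral. The proof needs no stochastic ordering, and it shows that the monotonicity is strict.

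**Keywords:** b-value, coverage probability, data fusion, limited translation, soft-thresholding.

## 1 Introduction

Applied researchers often hold two estimates of one parameter, of which one is more credible and the other more precise. Lin, Bickel and Ding (2026), henceforth LBD, start from two such situations.

**Example 1.1.** A small randomized trial estimates a treatment effect without bias. A large observational study has a far smaller standard error but may be confounded.

**Example 1.2.** A valid instrument gives a noisy estimate of the return to schooling. Least squares is much more precise but suffers if schooling is endogenous (Angrist and Krueger, 1991).

LBD attach a confidence interval to each bound on the bias, and call the smallest bound at which the interval contains zero the b-value. They recommend centering the intervals at the soft-thresholding estimator. The recommendation rests on their Theorem 3.3, which locates the worst coverage at the largest allowed bias. The question behind that theorem is the following:

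> *Why does coverage keep falling as the bias grows, even though a larger bias is easier to detect?*

Our answer is that, with the noise held fixed, the soft-thresholding estimator responds to the bias only while it coincides with the precision-weighted estimator. The rest of the time it does not move. Integrating this observation gives one identity, (3.3) below, that displays both the symmetry and the monotonicity. The argument of LBD, the only earlier one we know of, passes through conditional distributions and a stochastic ordering that is asserted without derivation. Section 3.2 compares the two.

The ingredients have a history. Clipping one estimator to stay near another is the limited translation idea of Efron and Morris (1971). Bickel (1984) carried it to nested linear models and also considered confidence intervals. The independence of the efficient estimator and the pretest statistic is classical, and both Armstrong et al. (2025) and LBD use it. For a single normal mean, Pötscher and Schneider (2010) showed that intervals around the soft-thresholding estimator have piecewise constant coverage, and they found its infimum.

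The closest precedent concerns squared error. The risk of soft-thresholding $N(\theta,1)$ at $c$ increases in $|\theta|$ (Bickel, 1983), and its derivative is well known to be $2\theta\,\mathrm P(|N(\theta,1)|\le c)$; see Donoho and Johnstone (1994) and Johnstone (2019). Our identity is the counterpart of that formula for coverage. None of these results is assumed in the proof.

**Notation.** We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $\mathbf 1(\cdot)$ for an indicator. The middle value of three real numbers is $\operatorname{med}(x,y,z)$.

## 2 Problem setup and a review of the estimators

### 2.1 Model

We work in the model of LBD.

**Assumption 2.1.** The estimators $\hat\tau_0\sim N(\tau,\sigma_0^2)$ and $\hat\tau_1\sim N(\tau+\Delta,\sigma_1^2)$ are independent. The variances are positive and known. The target $\tau$ and the bias $\Delta$ are unknown.

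Set
$$
\sigma^2=\sigma_0^2+\sigma_1^2,\qquad
\gamma=\frac{\sigma_0^2}{\sigma_1^2},\qquad
\kappa=\frac{\sigma_0}{\sigma}=\sqrt{\frac{\gamma}{1+\gamma}},\qquad
s=\frac{\sigma_0\sigma_1}{\sigma}=\frac{\sigma_0}{\sqrt{1+\gamma}}.
$$
The pretest statistic $U=(\hat\tau_1-\hat\tau_0)/\sigma$ has distribution $N(\theta,1)$ with $\theta=\Delta/\sigma$. A relative bias $\Delta/\sigma_0=t$ corresponds to $\theta=\kappa t$.

### 2.2 Estimators and intervals

Fix $\alpha\in(0,1)$ and put $c=\Phi^{-1}(1-\alpha/2)>0$. Since $\gamma\sigma/(1+\gamma)=s\sqrt\gamma$, the precision-weighted and soft-thresholding estimators of LBD are
$$
\hat\tau_{\rm PW}=\hat\tau_0+s\sqrt\gamma\,U,\qquad
\hat\tau_{\rm ST}=\hat\tau_0+s\sqrt\gamma\,\operatorname{med}(-c,U,c). \tag{2.1}
$$
For $L\ge0$, the interval $[\hat\tau_{\rm ST}-Ls,\ \hat\tau_{\rm ST}+Ls]$ has coverage probability
$$
p_L(\theta)=\mathrm P_{\Delta=\sigma\theta}\big(|\hat\tau_{\rm ST}-\tau|\le Ls\big).
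$$

**Definition 2.1.** Let $\zeta\in(0,1)$ and $b\ge0$. The interval above is *valid at $b$* if its coverage is at least $1-\zeta$ whenever $|\Delta/\sigma_0|\le b$. Let $\hat L_{\rm ST}(b)$ be the infimum of the values of $L$ for which it is valid. The *b-value* is
$$
b^*=\inf\{b\ge0:|\hat\tau_{\rm ST}|\le \hat L_{\rm ST}(b)\,s\}.
$$

Two even functions appear throughout:
$$
a(x)=\Phi(c-x)-\Phi(-c-x),\qquad
g_L(x)=\Phi(L-\sqrt\gamma\,x)-\Phi(-L-\sqrt\gamma\,x).
$$
Here $a(\theta)$ is the probability that the pretest accepts, that is, that $|U|\le c$. The value $g_L(\theta)$ is the coverage of $\hat\tau_{\rm PW}\pm Ls$.

## 3 Coverage, confidence intervals, and the b-value

### 3.1 Coverage of the soft-thresholding interval

We first write the estimation error in a form in which the bias occurs once.

**Lemma 3.1.** *Under Assumption 2.1, there are independent standard normal variables $Z$ and $W$ such that*
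$$
(\hat\tau_{\rm ST}-\tau)/s=Z+\sqrt\gamma\,M_\theta,\qquad M_\theta=\operatorname{med}(W-c,\ \theta,\ W+c). \tag{3.1}
$$

The next theorem contains every assertion of Theorem 3.3 in LBD.

**Theorem 3.1.** *Suppose Assumption 2.1 holds.*

*(a) For every $L>0$ and $\theta\in\mathbb R$,*
$$
p_L(\theta)=a(\theta)g_L(\theta)+\int_{-\infty}^{-c-\theta}g_L(u+c)\phi(u)\,\mathrm du+\int_{c-\theta}^{\infty}g_L(u-c)\phi(u)\,\mathrm du. \tag{3.2}
$$

*(b) For every $L>0$ and $\theta\in\mathbb R$,*
$$
p_L(\theta)=p_L(\infty)+\int_{|\theta|}^{\infty}a(x)\,|g_L'(x)|\,\mathrm dx, \tag{3.3}
$$
*where $p_L(\infty)=\mathrm P(|N(\sqrt\gamma\,c,\,1+\gamma)|\le L)$. The integrand is positive for $x>0$. Hence coverage is symmetric about $\Delta=0$ and strictly decreasing in $|\Delta|$.*

*(c) For every $b\ge0$ and $\zeta\in(0,1)$, the number $\hat L_{\rm ST}(b)$ is the unique root in $L$ of $p_L(\kappa b)=1-\zeta$, so it depends only on $(b,\zeta,\gamma,\alpha)$. Among the intervals $\hat\tau_{\rm ST}\pm Ls$, the one with $L=\hat L_{\rm ST}(b)$ is the shortest that is valid at $b$.*

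Appendix A gives the complete proof. Putting $\theta=\kappa t$ in (3.2) recovers equation (3.4) of LBD term by term, because $\sqrt\gamma\,\kappa=\gamma/\sqrt{1+\gamma}$ and $g_L$ is even.

Identity (3.3) and strict monotonicity are additions to their statement. In differential form, the identity reads
$$
p_L'(\theta)=a(\theta)\,g_L'(\theta).
$$
The soft-thresholding interval thus loses coverage at the rate of the precision-weighted interval, multiplied by the probability that the pretest accepts. Detecting the bias slows the loss but never reverses it.

### 3.2 Comparison with the original argument

Both arguments use the orthogonal decomposition of the two estimators and the fact that $g_L(x)$ decreases in $|x|$. Beyond these, LBD take three steps in their Appendices B.3 and C.1.

First, they find the conditional distribution of the error under acceptance and under rejection, and assemble the pieces into (3.2). That formula does not display monotonicity, since its last term increases in $\theta$ while the other two decrease for $\theta>0$.

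Second, they turn to a separately derived representation, their Lemma 3.2. It gives the conditional mean $\sqrt\gamma\{\theta-S(U)\}$ of the standardized error, where $S(u)=u-\operatorname{med}(-c,u,c)$.

Third, they invoke symmetry and state that the absolute value of this mean increases stochastically, because $U$ moves away from zero. This step needs a further argument. Both $\theta$ and $S(U)$ grow with the bias, and they enter with opposite signs. In Example 4.1 below, $U$ moves in exactly the same way and coverage is not monotone.

The median in (3.1) cancels these opposing movements before any probability is computed. A single integration, equation (A.2), then replaces both the symmetry reduction and the stochastic ordering. Formula (3.2) merely lists the three possible values of the median, and the rest of the proof does not use it.

**Remark 3.1.** The ordering asserted by LBD is true. Indeed $\theta-S(U)=M_\theta$. For fixed $W$, the continuous function $\theta\mapsto M_\theta$ moves only while it equals $\theta$, so $|M_\theta|$ is nondecreasing on $\theta\ge0$.

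### 3.3 Consequences for the b-value

Strict monotonicity shows that the equation for the b-value in Theorem A.3 of LBD has only one root. Identity (3.3) also gives the coverage at infinite bias in closed form.

**Corollary 3.1.** *Let $\ell=|\hat\tau_{\rm ST}|/s$ be the observed standardized estimate.*

*(a) If $p_\ell(0)\le1-\zeta$, then $b^*=0$. If $p_\ell(\infty)\ge1-\zeta$, then $b^*=\infty$. Otherwise $b^*$ is the unique positive root in $b$ of $p_\ell(\kappa b)=1-\zeta$.*

*(b) The smallest half-width $Ls$ that is valid at every $b$ equals $\sigma_0$ times the $1-\zeta$ quantile of $|N(\kappa c,1)|$.*

## 4 Limits of generalization

LBD also state versions of their theorem for vector parameters with a general shrinkage function (their Theorem 4.3) and for several biased estimators (their Theorem 5.3). We do not prove these versions, because the following examples show that neither holds exactly as stated.

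**Example 4.1 (general shrinkage).** Their Theorem 4.3 allows dimension one, $q=9$ and $h_q^*(r)=9/r$. This choice replaces the median in (2.1) by $\psi(U)$, where $\psi(u)=u$ for $|u|\le3$ and $\psi(u)=9/u$ otherwise. Take $\gamma=99$ and $L=20$. With $Z$ and $W$ as in Appendix A.1, the standardized error is
$$
Z+\sqrt{99}\,\{W+\psi(\theta-W)\}.
$$
As $|\theta|\to\infty$, it converges to a $N(0,100)$ variable, so coverage tends to $2\Phi(2)-1>0.95$. At $\theta=3$, on the event $\{0\le W\le6,\ Z>-9\}$, it equals $Z+3\sqrt{99}>20$. That event has probability above $0.48$.

For large $b$, calibrating to $95\%$ at the endpoints therefore gives $L<20$. The resulting interval has coverage below $0.52$ at the interior point $\theta=3$.

**Example 4.2 (several estimators).** Take two biased estimators and let all three variances equal one. Compare the bias vectors $(1,-1)$ and $(1,0)$. At either vector, as $\alpha\to0$, the soft-thresholding estimator of LBD equals the average of the three estimators with probability tending to one. This average has bias $0$ at the first vector and $1/3$ at the second.

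For fixed $L>0$ and small $\alpha$, coverage is therefore higher at $(1,-1)$, so it does not decrease in $|\Delta_2|$. This refutes the coordinatewise monotonicity in their Theorem 5.3. It leaves open whether the worst coverage over a box of biases occurs at the positive corner.

## 5 Discussion

The univariate theorem of LBD comes from one feature of soft-thresholding: after the pretest rejects, the estimator is the unbiased estimator plus or minus a constant. This feature makes the error a median and the coverage a tail integral. Example 4.1 shows that continuity of the shrinkage rule alone does not suffice.

## References

Angrist, J. D. and Krueger, A. B. (1991). Does compulsory school attendance affect schooling and earnings? *Quarterly Journal of Economics*, 106:979–1014.

Armstrong, T. B., Kline, P., and Sun, L. (2025). Adapting to misspecification. *Econometrica*. arXiv:2305.14265.

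Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*, pages 511–528. Academic Press.

Bickel, P. J. (1984). Parametric robustness: small biases can be worthwhile. *Annals of Statistics*, 12:864–879.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81:425–455.

Efron, B. and Morris, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators, Part I: the Bayes case. *Journal of the American Statistical Association*, 66:807–815.

Johnstone, I. M. (2019). *Gaussian Estimation: Sequence and Wavelet Models*. Book draft, Stanford University.

Lin, Z., Bickel, P. J., and Ding, P. (2026). Introducing the b-value: combining unbiased and biased estimators from a sensitivity analysis perspective. arXiv:2602.16310, version of February 2026.

Pötscher, B. M. and Schneider, U. (2010). Confidence sets based on penalized maximum likelihood estimators in Gaussian regression. *Electronic Journal of Statistics*, 4:334–360.

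## Appendix A Proofs of the main results

### A.1 Proof of Lemma 3.1

Rotate the independent standard normal errors $\varepsilon_0=(\hat\tau_0-\tau)/\sigma_0$ and $\varepsilon_1=(\hat\tau_1-\tau-\Delta)/\sigma_1$ into
$$
Z=(\sigma_1\varepsilon_0+\sigma_0\varepsilon_1)/\sigma,\qquad
W=(\sigma_0\varepsilon_0-\sigma_1\varepsilon_1)/\sigma.
$$
These are again independent standard normal variables, and they satisfy $\hat\tau_0-\tau=s(Z+\sqrt\gamma\,W)$ and $U=\theta-W$. Substitute into (2.1) and use $W+\operatorname{med}(-c,\theta-W,c)=\operatorname{med}(W-c,\theta,W+c)$. ∎

### A.2 Proof of Theorem 3.1

Integrating out $Z$ in (3.1) gives
$$
p_L(\theta)=\mathrm E\,g_L(M_\theta). \tag{A.1}
$$

(a) The median $M_\theta$ equals $\theta$, $W-c$ or $W+c$ according as $|W-\theta|\le c$, $W>\theta+c$ or $W<\theta-c$. Since $g_L$ is even, writing (A.1) as an integral over $u=-W$ gives (3.2).

(b) The derivative $g_L'(x)=\sqrt\gamma\,\{\phi(L+\sqrt\gamma\,x)-\phi(L-\sqrt\gamma\,x)\}$ is bounded, odd, and negative for $x>0$. Integrating it from $M_\theta$ to $W+c$ gives
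$$
g_L(M_\theta)=g_L(W+c)-\int_\theta^\infty \mathbf 1(|W-x|\le c)\,g_L'(x)\,\mathrm dx. \tag{A.2}
$$
Take expectations. Fubini's theorem applies because the indicator integrates to at most $2c$. Since $Z+\sqrt\gamma\,(W+c)\sim N(\sqrt\gamma\,c,\,1+\gamma)$, we obtain
$$
p_L(\theta)=p_L(\infty)-\int_\theta^\infty a(x)\,g_L'(x)\,\mathrm dx.
$$
The function $a\,g_L'$ is odd, so the lower limit can be replaced by $|\theta|$. It is negative on $(0,\infty)$, which proves (b).

(c) By (b), the interval $\hat\tau_{\rm ST}\pm Ls$ is valid at $b$ exactly when $p_L(\kappa b)\ge1-\zeta$. For each $x$, the map $L\mapsto g_L(x)$ is continuous and increases strictly from $0$ to $1$ on $[0,\infty)$. By (A.1) and bounded convergence, so does $L\mapsto p_L(\kappa b)$. Hence $p_L(\kappa b)=1-\zeta$ has exactly one root, and the interval is valid if and only if $L$ is at least that root. ∎

## Appendix B Proofs of additional results

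### B.1 Proof of Corollary 3.1

(a) By the proof of Theorem 3.1(c), $\ell\le\hat L_{\rm ST}(b)$ holds exactly when $p_\ell(\kappa b)\le1-\zeta$. If $\ell=0$, the first case applies. If $\ell>0$, identity (3.3) shows that $b\mapsto p_\ell(\kappa b)$ is continuous and decreases strictly from $p_\ell(0)$ toward $p_\ell(\infty)$. The three cases follow.

(b) By (3.3), $\inf_\theta p_L(\theta)=p_L(\infty)=\mathrm P(|N(\kappa c,1)|\le Ls/\sigma_0)$. This is at least $1-\zeta$ exactly when $Ls/\sigma_0$ is at least the stated quantile. ∎
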